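\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}

\title{A Short Convergence Proof for Federated Learning with\\ Sparsification and Adaptive Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fed-SPA, due to Hu, Gong and Guo, is a federated learning scheme that combines Gaussian noise, random sparsification and an Adam-like server. We give a short, self-contained proof of its convergence theorem. The adaptive step size is compared with a deterministic one, and the resulting error is summed along each sample path. This removes the need to bound the second-moment estimate. The drift of the agents is controlled by one linear inequality. We obtain the published bound with an explicit constant that depends only on the numbers of agents and local steps, the compression ratio and the initial second-moment estimate. None of these dependences can be dropped, so the published statement is false if its constant is read as universal. Our proof also gives a corrected bound whose leading variance term is tight.
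\end{abstract}

\section{Introduction}

Federated learning (FL) trains one model on data that remain with many agents~\cite{mcmahan}. To protect those data and save bandwidth, Hu, Gong and Guo~\cite{hgg} proposed Fed-SPA. Each agent adds Gaussian noise to its gradients and updates only a random set of coordinates, and the server takes Adam-like steps~\cite{adam}. The main analytical result of~\cite{hgg}, its Theorem~2, bounds the average squared gradient norm for non-convex objectives. That theorem is our subject. The privacy theorem of~\cite{hgg} is a separate application of existing accounting results and is not treated here.

The main difficulty is that the server's step size depends on a second-moment estimate $\bm v_t$, which is correlated with the update. Existing proofs replace $\bm v_t$ by a surrogate that is known at the start of the round. The proof in~\cite{hgg}, the only one for Fed-SPA that we know of, follows the FedAdam analysis of Reddi et al.~\cite{reddi} and uses the surrogate $\beta_2\bm v_{t-1}$ of Zaheer et al.~\cite{zaheer}. The simple proof for centralized Adam by D\'efossez et al.~\cite{defossez} uses the conditional mean of $\bm v_t$. A surrogate of this kind is still random and must be removed afterwards. These works remove it with an almost sure bound on the updates, which Gaussian noise rules out. Unbounded noise can be handled by a further stage that estimates the expected surrogate~\cite{zhang}. Other federated analyses concern different server rules, such as a running maximum~\cite{fedams} or an AdaGrad-type sum~\cite{adafed}.

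In this paper, we use a surrogate that is not random at all, namely the value $\bm v_t$ would have if every update were zero. The error in one round then involves all past updates. However, a moving average has no more total mass than the sequence it averages. The errors therefore add up to at most a multiple of the sum of squared updates, a term that smoothness produces anyway.

Our contributions are as follows.
\begin{itemize}
\item We prove an explicit convergence bound for Fed-SPA (Theorem~\ref{thm:main}). The whole proof is in Appendices~\ref{app:main} and~\ref{app:round}. It needs no monotonicity of $\bm v_t$, no upper bound on $\bm v_t$, and no unrolled recursion for the drift.
\item We deduce the inequality of~\cite[Theorem~2]{hgg}, with its right-hand side unchanged and an explicit constant, for all learning rates (Theorem~\ref{thm:published}).
\item We show that this constant must depend on each of the four parameters on which ours depends (Theorem~\ref{thm:lower}). In particular, we do not prove the published bound with a universal constant, because that statement is false.
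\end{itemize}

Several ingredients are known. That Adam behaves like SGD when its damping constant is large is a theme of~\cite{zaheer,savarese}. Like~\cite{hgg,reddi}, and unlike~\cite{defossez}, our bound is useful only in that regime. Bounding the drift in terms of itself and rearranging is also a familiar device, used for example in~\cite{fednova}. The step that we have not seen elsewhere is the pathwise comparison with a deterministic step size.

\section{Preliminaries}

We need only the following two notions.

\begin{definition}[Smoothness]\label{def:smooth}
A function $\phi:\mathbb R^d\to\mathbb R$ is $L$-smooth if $\nabla\phi$ is $L$-Lipschitz in the Euclidean norm. Integrating along a segment then gives
\begin{equation}\label{eq:descent}
\phi(\bm y)\le\phi(\bm x)+\langle\nabla\phi(\bm x),\bm y-\bm x\rangle+\tfrac L2\|\bm y-\bm x\|^2 .
\end{equation}
\end{definition}

\begin{definition}[Scaled Sparsifier]
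Let $\omega$ be a uniformly random $k$-element subset of $\{1,\dots,d\}$, and let $p=k/d$. The scaled sparsifier $S$ is the diagonal matrix with $S_{jj}=1/p$ for $j\in\omega$ and $S_{jj}=0$ otherwise. Thus $\E S_{jj}=1$ and $\E S_{jj}^2=1/p$.
\end{definition}

\section{Fed-SPA: Sparsified Local Updates with an Adaptive Server}

\paragraph{Notation.} The $j$-th coordinate of $\bm x$ is $[\bm x]_j$. Products, quotients, roots and inequalities of vectors are taken coordinatewise. Sums over $t$ run from $0$ to $T-1$, and sums over $i$ from $1$ to $n$.

\subsection{Problem Formulation}

Agent $i$ has the objective $f_i(\bt)=\E_{z\sim\mathcal D_i}\,l_i(\bt;z)$. The goal is to minimize $f=\frac1n\sum_if_i$ over $\mathbb R^d$, where $f^*=\inf f$ is finite. For iterates $\bt_0,\bt_1,\dots$ we write
\[
F=f(\bt_0)-f^*,\qquad A_T=\frac1T\sum_t\E\|\nabla f(\bt_t)\|^2 .
\]

\subsection{The Fed-SPA Algorithm}

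As in~\cite[Theorem~2]{hgg}, every agent takes part in every round and the momentum parameter $\beta_1$ is zero. Appendix~\ref{app:momentum} covers $\beta_1>0$.

\paragraph{User-Side Update.} In round $t$, agent $i$ draws one scaled sparsifier $S_i^t$, sets $\bt_i^{t,0}=\bt_t$, and computes
\[
\bt_i^{t,s+1}=\bt_i^{t,s}-\eta_lS_i^t(\bm g_i^{t,s}+\bm b_i^{t,s}),\qquad s=0,\dots,\tau-1 .
\]
Here $\bm g_i^{t,s}$ is an unbiased mini-batch gradient of $f_i$ at $\bt_i^{t,s}$, and $\bm b_i^{t,s}\sim\mathcal N(0,\sigma^2\mathbf I_d)$. All sparsifiers, mini-batches and Gaussian vectors are drawn independently.

\paragraph{Server-Side Update.} Fix $\kappa>0$, $\beta_2\in[0,1)$ and a vector $\bm v_{-1}\ge\kappa^2\bm 1$. The server forms $\Delta_t=\frac1n\sum_i(\bt_i^{t,\tau}-\bt_t)$ and sets
\begin{equation}\label{eq:server}
\bm v_t=\beta_2\bm v_{t-1}+(1-\beta_2)\Delta_t^2,\qquad
\bt_{t+1}=\bt_t+\frac{\eta_g\Delta_t}{\sqrt{\bm v_t}+\kappa}.
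\end{equation}

\section{Main Theoretical Results}

We work under the three assumptions of~\cite{hgg}.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $f_i$ is $L$-smooth.
\end{assumption}
\begin{assumption}[Bounded Variance]\label{as:var}
At every point $\bm x$, the $j$-th coordinate of each agent's mini-batch gradient has variance at most $\zeta_{l,j}^2$, and $\frac1n\sum_i[\nabla f_i(\bm x)-\nabla f(\bm x)]_j^2\le\zeta_{g,j}^2$. Put $\zeta_l^2=\sum_j\zeta_{l,j}^2$ and $\zeta_g^2=\sum_j\zeta_{g,j}^2$.
\end{assumption}
\begin{assumption}[Bounded Gradient]\label{as:grad}
Every coordinate of every $\nabla l_i(\bm x;z)$ is at most $G/\sqrt d$ in absolute value.
\end{assumption}

The smoothness assumption in~\cite{hgg} displays only~\eqref{eq:descent}, but the proof there uses Lipschitz gradients, as we do. Inequality~\eqref{eq:descent} alone is not enough; see the end of Appendix~\ref{app:lower}.

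\subsection{Convergence Analysis}

The learning rates enter through
\[
\gamma=\eta_l\tau,\qquad \eta=\frac{\gamma\eta_g}{\kappa},\qquad
\lambda=\frac{\gamma G}{\kappa\sqrt d}+\frac{\eta L}{2},\qquad \ell=\frac{\gamma L}{p}.
\]
Thus $\eta$ is the server's step size in the absence of adaptivity. The variances enter through
\[
\nu=\zeta_l^2+d\sigma^2,\qquad
\hat\zeta^2=\frac{\nu+(1-p)\tau\zeta_g^2}{p},\qquad
H=\zeta_g^2+\frac\nu\tau,\qquad \chi=1+\frac{1-p}{np}.
\]
Finally, let $r=1+\max_j\sqrt{[\bm v_{-1}]_j}/\kappa$. Then $r\ge2$, with equality when $\bm v_{-1}=\kappa^2\bm 1$.

\begin{theorem}[Convergence Bound]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:grad} hold, and suppose that
\begin{equation}\label{eq:cond}
\ell^2\le\frac1{32r},\qquad \lambda\chi\le\frac1{3r}.
\end{equation}
Then for every $T\ge1$,
\[
A_T\le11r\left(\frac{F}{\eta T}+\frac{\lambda\hat\zeta^2}{n\tau}+\ell^2H\right).
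\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. To see the rate, take the tuning $\eta_l=1/(L\tau\sqrt T)$, $\eta_g=\sqrt{n\tau}$, $\kappa=G/(\sqrt dL)$ of~\cite{hgg}, and $r=2$. For large $T$, condition~\eqref{eq:cond} holds and
\[
A_T\le22\left(\frac{GF}{\sqrt{dn\tau T}}+\Big(1+\frac{L\sqrt d}{2G}\Big)\frac{\hat\zeta^2}{\sqrt{n\tau T}}+\frac{H}{p^2T}\right).
\]
The case $p=1$, $\sigma=0$, $r=2$ of Theorem~\ref{thm:main} also gives the FedAdam bound of~\cite[Theorem~2]{reddi}.

\subsection{The Published Bound}

Let $\zeta_{dp}^2=(G^2+\zeta_l^2)/p+pd\sigma^2$ and $R=(\sqrt{\beta_2}\,\eta_l\tau G/\sqrt d+\kappa)(\Xi+\Xi')$, where
\begin{align*}
\Xi&=\frac{F}{\eta_l\eta_g\tau T}+\frac{5\eta_l^2\tau L^2}{2\kappa}(\zeta_{dp}^2+6\tau\zeta_g^2),\\
\Xi'&=\Big(\frac{\eta_gL}2+\frac G{\sqrt d}\Big)\Big[\frac{4\eta_l}{n\kappa^2}\zeta_{dp}^2+\frac{20\eta_l^3\tau^2L^2}{\kappa^2}(\zeta_{dp}^2+6\tau\zeta_g^2)\Big].
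\end{align*}
Theorem~2 of~\cite{hgg} states that $A_T=\mathcal O(R)$ whenever
\begin{equation}\label{eq:theircond}
8\gamma\le\min\bigg\{\frac1L,\ \frac{\kappa\sqrt d}{G},\ \Big(\frac{\kappa^2\sqrt d}{G\eta_gL}\Big)^{1/2}\bigg\}.
\end{equation}
It does not specify what the implied constant may depend on. Appendix~\ref{app:published} derives the following explicit form from Theorem~\ref{thm:main}.

\begin{theorem}[Published Bound with Explicit Constants]\label{thm:published}
Let Assumptions~\ref{as:smooth}--\ref{as:grad} hold.
\begin{enumerate}
\item[(a)] For all positive learning rates, and in particular under~\eqref{eq:theircond}, $A_T\le13\,rn\tau p^{-3}R$.
\item[(b)] Under~\eqref{eq:cond}, $A_T\le11r\max\{p^{-3},(1-p)\tau\}\,R$.
\item[(c)] Change the local direction to $S_i^{t,s}(\bm g_i^{t,s}+p\,\bm b_i^{t,s})$, with an independent sparsifier at every step. If $\gamma^2L^2\le1/(32r)$ and $\lambda\le1/(3r)$, then this variant satisfies $A_T\le11rR$.
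\end{enumerate}
\end{theorem}

We include (c) because the moment estimates in~\cite[Appendix~G]{hgg} describe this variant. They give the sparsified noise the second moment $pd\sigma^2$, whereas in Fed-SPA it is $\E\|S\bm b\|^2=d\sigma^2/p$. They also treat the sparsification errors within a round as uncorrelated, whereas Fed-SPA reuses one sparsifier. Apart from this, \eqref{eq:theircond} allows $\eta L$ to be arbitrarily large, and $R$ ignores $\bm v_{-1}$. The next result, proved in Appendix~\ref{app:lower}, shows that these points affect the statement itself.

\begin{theorem}[The Constant Is Not Universal]\label{thm:lower}
Suppose that Fed-SPA satisfies $A_T\le C(n,\tau,p,r)\,R$ whenever Assumptions~\ref{as:smooth}--\ref{as:grad} and~\eqref{eq:theircond} hold. Then
\begin{enumerate}
\item[(i)] $C(n,\tau,1,2)\ge n\tau/10$;
\item[(ii)] $C(n,\tau,p,2)\ge\max\{1/(4p^2),(1-p)\tau/16\}$ for even $n$;
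\item[(iii)] $C(n,\tau,p,r)\to\infty$ as $r\to\infty$.
\end{enumerate}
\end{theorem}

The examples for (ii) also satisfy~\eqref{eq:cond}, and they asymptotically attain the term $\lambda\hat\zeta^2/(n\tau)$ of Theorem~\ref{thm:main}. The Gaussian noise enters $\hat\zeta^2$ through $\sigma^2/p$, the same ratio that determines the privacy loss formula of~\cite{hgg}. When that ratio is fixed, sparsification does not reduce the leading noise term.

\section{Conclusion}

The convergence of Fed-SPA follows from one pathwise inequality for the server and one moment estimate for a round of local steps. They give the published bound with an explicit constant, and they identify $\hat\zeta^2$ as the correct leading variance. We have not determined the best power of $p$ in Theorem~\ref{thm:published}, nor treated partial participation.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

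Write $\nabla_t=\nabla f(\bt_t)$ and $\bm h_t=-\Delta_t/\gamma$. All second moments below are finite, since gradients are bounded and the added noise is Gaussian.

\paragraph{Bounding the adaptive step.} By~\eqref{eq:server},
\[
\bm v_t=\beta_2^{t+1}\bm v_{-1}+\gamma^2\bm w_t,\qquad\text{where}\quad
\bm w_t=(1-\beta_2)\sum_{s=0}^t\beta_2^{t-s}\bm h_s^2 .
\]
Summing the geometric weights gives $\sum_t\|\bm w_t\|_1\le\sum_t\|\bm h_t\|^2$. The server step is $\bt_{t+1}-\bt_t=-\eta\,\hat{\bm a}_t\bm h_t$, and we compare $\hat{\bm a}_t$ with a deterministic vector $\bm a_t$:
\[
\hat{\bm a}_t=\frac{\kappa}{\kappa+\sqrt{\bm v_t}},\qquad
\bm a_t=\frac{\kappa}{\kappa+\sqrt{\beta_2^{t+1}\bm v_{-1}}}\in[1/r,1]^d .
\]
Since $\sqrt{x+y}-\sqrt x\le\sqrt y$, we have $0\le\bm a_t-\hat{\bm a}_t\le\gamma\sqrt{\bm w_t}/\kappa$. Now use~\eqref{eq:descent}, the bound $|[\nabla_t]_j|\le G/\sqrt d$, and $\sqrt w\,|h|\le(w+h^2)/2$:
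\begin{align*}
\frac{f(\bt_{t+1})-f(\bt_t)}{\eta}
&\le-\langle\bm a_t\nabla_t,\bm h_t\rangle+\langle(\bm a_t-\hat{\bm a}_t)\nabla_t,\bm h_t\rangle+\frac{\eta L}2\|\bm h_t\|^2\\
&\le-\langle\bm a_t\nabla_t,\bm h_t\rangle+\frac{\gamma G}{\kappa\sqrt d}\cdot\frac{\|\bm w_t\|_1+\|\bm h_t\|^2}{2}+\frac{\eta L}2\|\bm h_t\|^2 .
\end{align*}
Summing over $t$, we obtain on every sample path
\begin{equation}\label{eq:path}
\sum_t\langle\bm a_t\nabla_t,\bm h_t\rangle\le\frac F\eta+\lambda\sum_t\|\bm h_t\|^2 .
\end{equation}

\paragraph{Taking expectations.} Let $\E_t$ denote expectation given the rounds before $t$, and put $M_t=\|\nabla_t\|^2+H$. Lemma~\ref{lem:round} below splits $\bm h_t$ into an unbiased part $\bm z$ and a drift $\bm e$. Apply it together with $x(x+y)\ge\frac34x^2-y^2$ in each coordinate, and with $\|\bm z+\bm e\|^2\le\frac32\|\bm z\|^2+3\|\bm e\|^2$:
\begin{align*}
\E_t\langle\bm a_t\nabla_t,\bm h_t\rangle&=\langle\bm a_t\nabla_t,\nabla_t+\E_t\bm e\rangle\ge\frac3{4r}\|\nabla_t\|^2-\frac43\ell^2M_t,\\
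\E_t\|\bm h_t\|^2&\le\frac32\Big(\chi\|\nabla_t\|^2+\frac{\hat\zeta^2}{n\tau}\Big)+4\chi\ell^2M_t .
\end{align*}
Insert both into the expectation of~\eqref{eq:path} and divide by $T$. Since $\lambda\chi\le1/(3r)\le1/6$,
\[
\frac{3A_T}{4r}\le\frac F{\eta T}+\frac{A_T}{2r}+\frac{3\lambda\hat\zeta^2}{2n\tau}+2\ell^2(A_T+H).
\]
As $2\ell^2\le1/(16r)$, moving the terms in $A_T$ to the left leaves at least $3A_T/(16r)$ there. The theorem follows because $2\cdot16/3\le11$.\qed

\section{Intermediate Result}\label{app:round}

\begin{lemma}[One Round of Local Steps]\label{lem:round}
If $\ell\le1/8$, as~\eqref{eq:cond} ensures, then $\bm h_t=\bm z+\bm e$ with
\[
\E_t\bm z=\nabla_t,\qquad \E_t\|\bm z\|^2\le\chi\|\nabla_t\|^2+\frac{\hat\zeta^2}{n\tau},\qquad
\|\E_t\bm e\|^2\le\tfrac43\ell^2M_t,\qquad \E_t\|\bm e\|^2\le\tfrac43\chi\ell^2M_t .
\]
\end{lemma}

\begin{proof}
Condition on the earlier rounds, which makes the agents independent, and drop the superscript $t$. Let $\bm\xi_i^s=\bm g_i^s+\bm b_i^s-\nabla f_i(\bt_i^s)$. For $0\le s\le\tau$ we have $\bt_t-\bt_i^s=\gamma(\bm z_i^s+\bm e_i^s)$, where
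\[
\bm z_i^s=\frac1\tau\sum_{q<s}S_i\big(\nabla f_i(\bt_t)+\bm\xi_i^q\big),\qquad
\bm e_i^s=\frac1\tau\sum_{q<s}S_i\big(\nabla f_i(\bt_i^q)-\nabla f_i(\bt_t)\big).
\]
Take $\bm z=\frac1n\sum_i\bm z_i^\tau$ and $\bm e=\frac1n\sum_i\bm e_i^\tau$.

\emph{Bounding $\bm z$.} Given $S_i$, the $\bm\xi_i^q$ are martingale differences whose $j$-th coordinates have variance at most $\nu_j=\zeta_{l,j}^2+\sigma^2$, and $\sum_j\nu_j=\nu$. Averaging over $S_i$ gives
\begin{equation}\label{eq:z}
\E_t\bm z_i^\tau=\nabla f_i(\bt_t),\qquad
\E_t\|\bm z_i^s\|^2\le\frac1p\Big(\|\nabla f_i(\bt_t)\|^2+\frac\nu\tau\Big).
\end{equation}
Hence $\E_t\bm z=\nabla_t$. By Assumption~\ref{as:var}, $\frac1n\sum_i\|\nabla f_i(\bt_t)\|^2\le\|\nabla_t\|^2+\zeta_g^2$. The variances of the independent vectors $\bm z_i^\tau$ add, so
\[
\E_t\|\bm z\|^2\le\|\nabla_t\|^2+\frac1n\Big[\Big(\frac1p-1\Big)(\|\nabla_t\|^2+\zeta_g^2)+\frac{\nu}{p\tau}\Big]
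=\chi\|\nabla_t\|^2+\frac{\hat\zeta^2}{n\tau}.
\]

\emph{Bounding $\bm e$.} Let $D=\max_{s\le\tau}\big(\frac1n\sum_i\E_t\|\bm e_i^s\|^2\big)^{1/2}$. Smoothness and $\|S_i\|=1/p$ give $\|\bm e_i^s\|\le\frac\ell\tau\sum_{q<s}\|\bm z_i^q+\bm e_i^q\|$. By Minkowski's inequality and~\eqref{eq:z},
\[
D\le\ell\big(\sqrt{M_t/p}+D\big),\qquad\text{so}\qquad pD^2\le\frac{\ell^2M_t}{(1-\ell)^2}\le\frac43\ell^2M_t .
\]
Each coordinate of $\bm e_i^\tau$ vanishes outside an event of probability $p$, so Cauchy--Schwarz gives $\|\E_t\bm e_i^\tau\|^2\le p\,\E_t\|\bm e_i^\tau\|^2$. By convexity, $\|\E_t\bm e\|^2\le pD^2$. By independence and $2\langle\bm x,\bm y\rangle\le\|\bm x\|^2+\|\bm y\|^2$,
\[
\E_t\|\bm e\|^2=\frac1{n^2}\sum_i\E_t\|\bm e_i^\tau\|^2+\frac1{n^2}\sum_{i\ne i'}\langle\E_t\bm e_i^\tau,\E_t\bm e_{i'}^\tau\rangle
\le\Big(\frac1n+\frac{n-1}np\Big)D^2=\chi pD^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:published}}\label{app:published}

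Dropping nonnegative terms from $R$ gives
\begin{equation}\label{eq:R}
R\ge\frac F{\eta T}+\frac{4\lambda\zeta_{dp}^2}{n\tau}+\frac52\gamma^2L^2\Big(\zeta_g^2+\frac{\zeta_{dp}^2}\tau\Big).
\end{equation}

\paragraph{Part (b).} By Assumption~\ref{as:grad} we may lower each $\zeta_{g,j}$ to at most $G/\sqrt d$, and this does not increase $R$. Then $\hat\zeta^2\le\max\{p^{-2},(1-p)\tau\}\zeta_{dp}^2$ and $\nu\le\zeta_{dp}^2/p$. Compare Theorem~\ref{thm:main} with~\eqref{eq:R} term by term, using $\ell=\gamma L/p$.

\paragraph{Part (a).} If~\eqref{eq:cond} holds, use (b). Otherwise the trivial bound $A_T\le G^2$ suffices, because $\zeta_{dp}^2\ge G^2/p$. Indeed, if $\ell^2>1/(32r)$, then the last term of~\eqref{eq:R} is at least $pG^2/(13r\tau)$. If $\lambda\chi>1/(3r)$, then $\chi\le1/p$ shows that the middle term is at least $G^2/(rn\tau)$.

\paragraph{Part (c).} The modified direction is $\nabla f_i(\bt_i^{t,s})$ plus a martingale difference whose $j$-th coordinate has variance at most $\nu_j=(G^2/d+\zeta_{l,j}^2)/p+p\sigma^2$. The agents remain conditionally independent. Lemma~\ref{lem:round} uses nothing else about the noise. So the proof of Theorem~\ref{thm:main} applies with the identity as sparsifier, that is, with $\chi=1$, $\ell=\gamma L$ and $\hat\zeta^2=\nu=\sum_j\nu_j=\zeta_{dp}^2$. Compare the result with~\eqref{eq:R}.\qed

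\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\psi=\log\cosh$, so that $\psi'=\tanh$, $\psi''=1-\tanh^2$ and $|\psi'''|\le1$. Take $\kappa=1$, exact gradients, and
\[
f_i(\bt)=\sum_{j=1}^d\big(\psi([\bt]_j)+(-1)^ic\,[\bt]_j\big),
\]
where $c=0$, or $c=1$ and $n$ is even. The assumptions hold with $L=1$, $G^2=(1+c)^2d$, $\zeta_l=0$ and $\zeta_g^2=c^2d$.

For (i) and (ii), take $\beta_2=0$ and $\bm v_{-1}=\bm 1$. Fix $\eta$ and $T$, set $\eta_g=\eta/\gamma$, and let $\gamma\to0$. Condition~\eqref{eq:theircond} eventually holds, since its last part reads $64(1+c)\gamma\eta\le1$. For each realization of the randomness, $\bt_t$ converges to $\bm x_t$, where $\bm x_0=\bt_0$ and
\[
\bm x_{t+1}=\bm x_t-\eta\bm y_t,\qquad
\bm y_t=\frac1{n\tau}\sum_i\sum_{s<\tau}S_i^t\big(\nabla f_i(\bm x_t)+\bm b_i^{t,s}\big).
\]
By bounded convergence, the inequality $A_T\le CR$ becomes
\begin{equation}\label{eq:limit}
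\frac1T\sum_t\E\|\nabla f(\bm x_t)\|^2\le C\Big(\frac F{\eta T}+\frac{2\eta\zeta_{dp}^2}{n\tau}\Big).
\end{equation}

\paragraph{Part (i).} Take $d=p=1$, $c=\sigma=0$, $x_0=1$ and $\eta=2/\tanh1$. Then $x_t=(-1)^t$ and $\zeta_{dp}^2=1$. Letting $T\to\infty$ in~\eqref{eq:limit} gives $C\ge n\tau\tanh^3(1)/4\ge n\tau/10$.

\paragraph{Part (ii).} Take $\bm x_0=\bm 0$, and let $x_t,y_t$ denote one coordinate of $\bm x_t,\bm y_t$. Given the past, $y_t$ has mean $\tanh x_t$ and variance at least
\[
V=\frac{(1-p)c^2+\sigma^2/\tau}{np}=\frac{\hat\zeta^2}{dn\tau}.
\]
Its second and third absolute moments are at most some $K$ that is independent of $t$ and $\eta$. Since $x\tanh x\ge0$, we have $\E x_T^2\le K\eta^2T$, and hence $\E\psi(x_T)\le\E|x_T|=o(T)$. With $\mu_t=\E\tanh^2x_t$, Taylor's formula gives
\[
\E\psi(x_{t+1})-\E\psi(x_t)\ge-\eta\mu_t+\tfrac12\eta^2V(1-\mu_t)-K\eta^3 .
\]
Averaging over $t$ yields
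\[
\liminf_{T\to\infty}\frac1T\sum_t\mu_t\ge\frac{\eta V/2-K\eta^2}{1+\eta V/2}.
\]
Sum over the coordinates, insert the result into~\eqref{eq:limit}, divide by $\eta$, and let $\eta\to0$. We obtain $C\ge\hat\zeta^2/(4\zeta_{dp}^2)$. This ratio tends to $1/(4p^2)$ when $c=0$ and $\sigma\to\infty$. It equals $(1-p)\tau/16$ when $c=1$ and $\sigma=0$.

\paragraph{Part (iii).} Take $c=\sigma=0$, $\bt_0=\bm 1$, $\eta_g=1$ and $\beta_2=1/2$. Given $\varepsilon>0$, choose $\eta_l$ small and then $T$ large, so that~\eqref{eq:theircond} holds and $R\le\varepsilon$. Let $\bm v_{-1}=(r-1)^2\bm 1$ with $r\to\infty$. Then $R$ is unchanged, while $\bt_t\to\bt_0$ for every $t<T$. Thus $A_T\to d\tanh^2 1$, and $\liminf_{r\to\infty}C\ge d\tanh^2(1)/\varepsilon$.\qed

\paragraph{Lipschitz gradients are needed.} Take $d=p=1$, $n=\tau=2$, $\sigma=0$, $\kappa=\eta_g=1$ and exact gradients. Fix a smooth convex function $\rho$ that vanishes on $[-1,1]$ and has slope $\pm1$ near $\pm\infty$. Let $\phi$ be smooth and concave, with slope $-1$ on $(-\infty,0]$ and slope $-3$ on $[\eta_l,\infty)$. Then $f_1=\phi+\rho$ and $f_2(x)=2x+\rho(x)$ satisfy~\eqref{eq:descent} and Assumptions~\ref{as:var}--\ref{as:grad} with constants independent of $\eta_l$, and $f$ is bounded below. For small $\eta_l$, the two agents move from $0$ by $4\eta_l$ and $-4\eta_l$. A server started at $0$ therefore stays there, and $A_T=1/4$. Yet $R$ is arbitrarily small for small $\eta_l$ and large $T$.

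\section{Server Momentum}\label{app:momentum}

For $\beta_1\in(0,1)$, Fed-SPA replaces $\Delta_t$ in both parts of~\eqref{eq:server} by $-\gamma\bm m_t$, where $\bm m_t=(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}\bm h_s$. Inequality~\eqref{eq:path} holds for any input sequence, and $\sum_t\|\bm m_t\|^2\le\sum_t\|\bm h_t\|^2$ by convexity. Therefore
\[
\sum_{s\le t<T}(1-\beta_1)\beta_1^{t-s}\langle\bm a_t\nabla_t,\bm h_s\rangle\le\frac F\eta+\lambda\sum_t\|\bm h_t\|^2 .
\]
As in~\cite{defossez}, replace $\nabla_t$ by $\nabla_s$, using $\|\nabla_t-\nabla_s\|\le\eta L\sum_{s\le u<t}\|\bm m_u\|$. By Cauchy--Schwarz, the terms with $t-s=q$ change in total by at most $(1-\beta_1)\beta_1^q\,q\,\eta L\sum_t\|\bm h_t\|^2$. Summing over $q$ gives~\eqref{eq:path} again, with $\lambda$ and $\bm a_s$ replaced by
\[
\lambda'=\lambda+\frac{\beta_1\eta L}{1-\beta_1},\qquad
\bm a_s'=(1-\beta_1)\sum_{t=s}^{T-1}\beta_1^{t-s}\bm a_t\in\Big[\frac{1-\beta_1}{r},1\Big]^d .
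\]
The weights $\bm a_s'$ are deterministic, so the rest of the proof is unchanged. Theorem~\ref{thm:main} thus holds for every $\beta_1\in[0,1)$, with $\lambda'$ in place of $\lambda$ and $r/(1-\beta_1)$ in place of $r$.

\end{document}
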